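# The Expected Missing Mass under a von Neumann Entropy Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Berend, Kontorovich and Zagdanski (2017) bounded the expected missing mass of a sample of size $t$ in terms of the Shannon entropy. We ask how far their bounds extend to i.i.d. unit vectors in a Hilbert space. The missing mass $U_t$ is then the mean squared distance to the span of the sample, and the entropy is the von Neumann entropy $S$. We prove that $\sum_t \mathbb EU_t/t\le S$, and that $S\le\ln N$ implies the sharp bound $\mathbb EU_t\le(1-1/N)^t$ for integers $N\ge2$ with $N-1\ge t\ln N$. An equiangular example shows where the extension stops. The Tsallis analogue of the series inequality, of order $\alpha\in(0,2)$, holds for all measures if and only if $\alpha\le1$. For each fixed $t\ge2$, the ratio of the entropy-constrained supremum to its discrete counterpart tends to $1+1/t$ as the allowed entropy tends to $0$.

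**Keywords:** missing mass; von Neumann entropy; sampling; Nyström approximation

## 1. Introduction

Let $\mu$ be a Borel probability measure on the unit sphere of a separable real or complex Hilbert space, and let $X_1,X_2,\ldots$ be independent draws from $\mu$. Denote by $Q_t$ the orthogonal projection onto $\{X_1,\ldots,X_t\}^\perp$. Define the *missing mass* and its expectation by

$$U_t=\int\|Q_tx\|^2\,d\mu(x),\qquad u_t=\mathbb EU_t .$$

Thus $u_t$ is the expected squared distance from a fresh draw to the span of the sample, and $u_0=1$. The operator $\rho=\mathbb EX_1X_1^*$ has trace $1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenvectors $e_1,e_2,\ldots$, and put

$$S(\rho)=\sum_i\lambda_i\ln\frac1{\lambda_i},\qquad m_t=\sum_i\lambda_i(1-\lambda_i)^t .$$

The first quantity is the von Neumann entropy. It never exceeds the Shannon entropy of $\mu$, and it can be finite when $\mu$ has no atoms.

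Call $\mu$ *orthogonal* if it is supported on mutually orthogonal lines. In this case $U_t$ is the usual missing mass [1,2] of the distribution $(\lambda_i)$ on these lines, $u_t=m_t$, and $S(\rho)$ is the Shannon entropy of that distribution. For this case, Berend, Kontorovich and Zagdanski [3] showed that entropy at most $h$ implies

$$u_t\le\frac h{H_{2t-1}},\qquad u_1\le1-e^{-h},\tag{1}$$

where $H_n=1+\frac12+\cdots+\frac1n$. They also showed that the first bound is asymptotically tight for fixed $h$. Its proof expands $\ln(1/\lambda)$ in powers of $1-\lambda$. The same expansion gives the known identity (see [4])

$$\sum_{t=1}^\infty\frac{m_t}t=S(\rho).\tag{2}$$

For general $\mu$, the quantity $u_t$ is the expected trace error of the Nyström approximation [5] of a normalized kernel from $t$ random points. The entropy $S(\rho)$ is the one studied by Bach [6], and is the logarithm of the Vendi score [7]. Bounds and approximations for such errors appear in [8–12], among others. The closest distribution-free result comes from the sampling argument of Frieze, Kannan and Vempala [8], recalled in Lemma 6:

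$$u_t\le\sum_i\frac{\lambda_i(1-\lambda_i)}{1+(t-1)\lambda_i}.\tag{3}$$

This yields $u_t\le(1+o(1))S(\rho)/\ln t$, and $\sum_tu_t/t\le S(\rho)+\gamma$ with Euler's constant $\gamma$. However, for $t\ge2$ it is not attained even by the uniform distribution on $N\ge2$ orthonormal vectors. If $\rho=I/N$, then $u_t\le(1-1/N)^t$ follows from the analysis of the randomized Kaczmarz method [13]. We know of no earlier sharp bound for $t\ge2$ that assumes only a bound on the entropy.

We therefore study

$$\mathcal M_t(h)=\sup\{u_t:\ S(\rho)\le h\}.$$

Let $\mathcal M_t^\circ(h)$ be the same supremum restricted to orthogonal measures, which is the problem of [3]. One might hope to reduce the general case to the orthogonal one by proving $u_t\le m_t$. We will see that this inequality is false for every $t\ge2$, and that $\mathcal M_t\ne\mathcal M_t^\circ$. Nevertheless, (1) survives in a stronger form, and (2) survives as an inequality.

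## 2. Main Results

We begin with the counterpart of (2).

**Theorem 1.** *For every $\mu$,*

$$\sum_{t=1}^\infty\frac{u_t}t\le S(\rho).$$

*If $S(\rho)<\infty$, then equality holds if and only if $\mu$ is orthogonal.*

**Remark 1.** For no $\mu$ can this be improved by more than a logarithmic term. Denote the series by $\Sigma$, and suppose that $0<\Sigma<\infty$. A span of $t$ vectors has dimension at most $t$, so $u_t\ge\sum_{i>t}\lambda_i$, and hence $\Sigma\ge\sum_i\lambda_i\ln i$. Gibbs' inequality with the weights $i^{-1-1/\Sigma}$ now gives $S(\rho)\le\Sigma+\ln(1+\Sigma)+1$, much as for one-to-one codes [14].

Theorem 1 says that $u_t\le m_t$ holds on average with the weights $1/t$. The next result shows that these weights are critical.

**Theorem 2.** *Let $(\omega_t)_{t\ge1}$ be a non-negative sequence tending to $0$.*

*(i) If $t(t+1)(\omega_t-\omega_{t+1})$ is non-negative and non-decreasing, then $\sum_t\omega_tu_t\le\sum_t\omega_tm_t$ for every $\mu$.*

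*(ii) If $t\omega_t\to0$ and $\omega_t>0$ for some $t\ge2$, then $\sum_t\omega_tu_t>\sum_t\omega_tm_t$ for some finitely supported $\mu$.*

**Corollary 1.** *Let $0<\alpha<2$ and $\omega_t=\prod_{j=2}^t(1-\alpha/j)$. The inequality*

$$\sum_{t=1}^\infty\omega_tu_t\le\frac{1-\operatorname{tr}\rho^\alpha}{\alpha-1}$$

*holds for every $\mu$ if and only if $\alpha\le1$. For $\alpha=1$, the right-hand side is read as $S(\rho)$.*

The right-hand side is the Tsallis entropy, and orthogonal measures give equality for every $\alpha$. Thus Shannon's entropy is the last member of this family for which the discrete identity becomes a general upper bound.

We turn to a single sample size.

**Theorem 3.** *Let $t\ge1$ and $h>0$ satisfy $e^h-1\ge th$. Then, for every $\mu$,*

$$u_t\le(1-e^{-h})^t\left(1+\frac{t\,(S(\rho)-h)}{e^h-1}\right).$$

For $t\ge2$, let $h_t$ be the positive root of $e^h-1=th$, and put

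$$c_t=\frac{h_t}{(1-e^{-h_t})^t}=\ln t+\ln\ln t+1+o(1),\qquad t\to\infty .$$

**Corollary 2.**

*(i) If $N\ge2$ is an integer and $N-1\ge t\ln N$, then $\mathcal M_t(\ln N)=\mathcal M_t^\circ(\ln N)=(1-1/N)^t$.*

*(ii) For $t\ge2$ and every $\mu$ we have $u_t\le S(\rho)/c_t$. Here $c_t>H_{2t-1}$, and $c_t$ cannot be replaced by any constant larger than $c_t\left(1+1/(th_t^2)\right)$.*

Together with the case $t=1$ of Theorem 3, this extends both bounds in (1) to all measures. For orthogonal measures, Theorem 3 is only a tangent-line estimate for $m_t$. Its content is that the estimate remains true although $u_t\le m_t$ does not.

Corollary 2 suggests that orthogonal measures might always be extremal. Our last result disproves this, and finds the exact loss at small entropy.

**Theorem 4.** *Fix $t\ge2$. As $h\to0^+$,*

$$\mathcal M_t^\circ(h)\sim\frac h{\ln(1/h)},\qquad \mathcal M_t(h)\sim\left(1+\frac1t\right)\frac h{\ln(1/h)}.$$

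We do not determine $\mathcal M_t(h)$ for all $h$. In particular, we leave open whether $\mathcal M_t(h)\le(1+1/t)\mathcal M_t^\circ(h)$ always holds.

## 3. Proofs

Three lemmas precede the proof of Theorem 1. The idea is to integrate one differential form along two paths. A staircase gives the missing masses, and a random ray gives an entropy increment.

Fix $n\ge2$. For $w\in[0,\infty)^n$, put

$$B(w)=\sum_{i=1}^nw_iX_iX_i^*,\qquad a_{ij}(w)=\langle X_i,(I+B(w))^{-1}X_j\rangle,\qquad f_i(w)=\mathbb E\,a_{ii}(w)^2 .$$

Inner products are linear in the second argument. Since $|a_{ij}|\le1$ and $\partial_ka_{ij}=-a_{ik}a_{kj}$, we may differentiate under the expectation:

$$C_{ij}:=\partial_jf_i-\partial_if_j=2\,\mathbb E\left[|a_{ij}|^2(a_{jj}-a_{ii})\right].$$

**Lemma 1.** *If $w_i\ge w_j$, then $C_{ij}(w)\ge0$. If $n=2$, $w_1>w_2$ and $\mu$ is not orthogonal, then $C_{12}(w)>0$.*

**Proof of Lemma 1.** Let $i\ne j$ and $R=(I+\sum_{k\ne i,j}w_kX_kX_k^*)^{-1}$. Put

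$$p=\langle X_i,RX_i\rangle,\quad q=\langle X_j,RX_j\rangle,\quad c=\langle X_i,RX_j\rangle,\quad\Delta=pq-|c|^2\ge0 .$$

Let $G=\begin{pmatrix}p&c\\ \bar c&q\end{pmatrix}$ and $W=\operatorname{diag}(w_i,w_j)$. By the resolvent identity, the block of $(a_{kl})$ indexed by $i,j$ equals $(I+GW)^{-1}G$. With $D=1+w_ip+w_jq+w_iw_j\Delta$, this means

$$a_{ii}=\frac{p+w_j\Delta}D,\qquad a_{jj}=\frac{q+w_i\Delta}D,\qquad a_{ij}=\frac cD .$$

Exchanging $X_i$ and $X_j$ preserves the joint law. It swaps $p$ and $q$, and turns $D$ into $D'=D+(w_i-w_j)(q-p)$. Averaging the two versions, we obtain

$$C_{ij}=\mathbb E\Big[|c|^2\Big((q-p)(D^{-3}-D'^{-3})+(w_i-w_j)\Delta\,(D^{-3}+D'^{-3})\Big)\Big].$$

Both terms are non-negative when $w_i\ge w_j$.

If $\mu$ is not orthogonal, its support contains two points that are neither parallel nor orthogonal. For $n=2$, we then have $|c|^2\Delta=|c|^2(1-|c|^2)>0$ with positive probability. □

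For $\theta\in(0,\infty)^n$, define

$$K(\theta)=\int_0^\infty\sum_{i=1}^n\theta_if_i(z\theta)\,dz .$$

**Lemma 2.** *We have $K(\theta)\ge u_0+u_1+\cdots+u_{n-1}$. The inequality is strict if $n=2$, $\theta_1\ne\theta_2$ and $\mu$ is not orthogonal.*

**Proof of Lemma 2.** Since $K$ is symmetric, assume that $\theta_1\ge\cdots\ge\theta_n$. As in the proof of the Poincaré lemma, put

$$P(w)=\int_0^1\sum_iw_if_i(zw)\,dz .$$

Then $P(0)=0$, and $P(A\theta)$ increases to $K(\theta)$ as $A\to\infty$. Writing $f_j(w)=\int_0^1\frac d{dz}[zf_j(zw)]\,dz$, we find

$$\partial_jP(w)-f_j(w)=\int_0^1z\sum_iw_iC_{ij}(zw)\,dz.\tag{4}$$

Join $0$ to $A\theta$ by the staircase whose $j$-th edge is

$$w=(A\theta_1,\ldots,A\theta_{j-1},y,0,\ldots,0),\qquad0\le y\le A\theta_j .$$

On this edge, each $w_i$ is either $0$ or at least $w_j$. Hence (4) is non-negative, by Lemma 1. Moreover, $a_{jj}=b_j/(1+yb_j)$ on this edge, where

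$$b_j=\Big\langle X_j,\Big(I+A\sum_{i<j}\theta_iX_iX_i^*\Big)^{-1}X_j\Big\rangle\ge\|Q_{j-1}X_j\|^2 .$$

Therefore

$$P(A\theta)\ge\sum_{j=1}^n\mathbb E\left[b_j-\frac{b_j}{1+A\theta_jb_j}\right]\ge\sum_{j=1}^n\left(u_{j-1}-\frac1{A\theta_j}\right).$$

Now let $A\to\infty$.

For $n=2$, the amount discarded in (4) is the integral of $C_{12}$ over the triangle with vertices $0$, $(A\theta_1,0)$ and $A\theta$. Under the stated conditions it is positive and increases with $A$, which gives strictness. □

From now on, $\theta_1,\theta_2,\ldots$ are independent standard exponential variables, independent of the sample. For $n\ge1$, put

$$\Theta_n=\sum_{i\le n}\theta_i,\qquad\sigma_n=\frac1{\Theta_n}\sum_{i\le n}\theta_iX_iX_i^*,\qquad s_n=\mathbb ES(\sigma_n).$$

These are the weights of the Bayesian bootstrap [15]. Clearly $s_1=0$. Klein's inequality $S(\sigma_n)\le-\operatorname{tr}\sigma_n\ln\rho$, together with $\mathbb E\sigma_n=\rho$, gives $s_n\le S(\rho)$.

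**Lemma 3.** *For $n\ge2$,*

$$u_1+\cdots+u_{n-1}\le n(n-1)(s_n-s_{n-1}).\tag{5}$$

*Equality holds if $\mu$ is orthogonal. Otherwise, the inequality is strict for $n=2$.*

**Proof of Lemma 3.** Let $\Phi(w)=\operatorname{tr}B(w)\ln B(w)$. For positive $w$, working on the span of $X_1,\ldots,X_n$, we have

$$\partial_i\Phi=1+\langle X_i,(\ln B)X_i\rangle,$$

$$\partial_i^2\Phi=\int_0^\infty\langle X_i,(B+rI)^{-1}X_i\rangle^2\,dr=\int_0^\infty a_{ii}(zw)^2\,dz .$$

Consequently $\mathbb EK(\theta)=\mathbb E\sum_i\theta_i\partial_i^2\Phi(\theta)$. (The last sum is the unnormalized success probability of the measurement of Beigi and Tomamichel [16] built with the weights $\theta_i$.) Also,

$$\sum_iw_i\partial_i\Phi=\Phi+\sum_iw_i .$$

Operator monotonicity gives $\ln w_i\le\partial_i\Phi-1\le\ln\sum_jw_j$ and $a_{ii}(zw)\le1/(1+zw_i)$. The latter implies $0\le w_i\partial_i^2\Phi\le1$. These bounds justify integrating by parts twice against the exponential density:

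$$\mathbb E[\theta_i\partial_i^2\Phi]=\mathbb E[\theta_i\partial_i\Phi]-\mathbb E\Phi+\mathbb E\big[\Phi|_{\theta_i=0}\big].$$

Write $\varphi_n=\mathbb E\Phi(\theta_1,\ldots,\theta_n)$, and sum over $i$:

$$\mathbb EK(\theta)=n-(n-1)\varphi_n+n\varphi_{n-1}.$$

Now $\Phi(\theta)=\Theta_n\ln\Theta_n-\Theta_nS(\sigma_n)$, where $\Theta_n$ is a gamma variable independent of $\sigma_n$. Hence $\varphi_n=n(H_n-\gamma-s_n)$, and

$$\mathbb EK(\theta)=1+n(n-1)(s_n-s_{n-1}).$$

Lemma 2 yields (5) and the strictness claim.

If $\mu$ is orthogonal, then $\sum_i\theta_i\partial_i^2\Phi$ is the number of distinct lines in the sample. Its expectation is $u_0+\cdots+u_{n-1}$, so equality holds. □

**Proof of Theorem 1.** For each $k\ge1$, Lemma 3 gives

$$\sum_{t=1}^\infty\frac{u_t}{\max(k,t)}=\sum_{n>k}\frac{u_1+\cdots+u_{n-1}}{n(n-1)}\le S(\rho)-s_k.\tag{6}$$

Take $k=1$. If $\mu$ is not orthogonal and $S(\rho)<\infty$, the term $n=2$ makes the inequality strict. If $\mu$ is orthogonal, equality is (2). □

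Let $s_n^\circ$ be the value of $s_n$ for the orthogonal measure that gives mass $\lambda_i$ to $e_i$. To compare it with $s_n$, we use a consequence of Lieb's concavity theorem [17, Lemma 3.4]. For independent bounded random Hermitian matrices $Y_1,\ldots,Y_n$,

$$\mathbb E\operatorname{tr}\exp\sum_jY_j\le\operatorname{tr}\exp\sum_j\ln\mathbb Ee^{Y_j}.\tag{7}$$

**Lemma 4.** *For each $n$, we have $s_n\ge s_n^\circ$.*

**Proof of Lemma 4.** Condition on the weights $w_j=\theta_j/\Theta_n$, and fix $z>0$. Let $\Pi$ be the projection onto the span of $e_1,\ldots,e_d$. On that space, put $Y_j=-zw_j(\Pi X_j)(\Pi X_j)^*$. Since $\|\Pi X_j\|\le1$, concavity of $1-e^{-y}$ gives

$$\mathbb Ee^{Y_j}\preceq I-(1-e^{-zw_j})\Pi\rho\Pi .$$

The matrices on the right commute. Also, compression by $\Pi$ does not increase the ordered eigenvalues of $\sigma_n$. Thus (7), with the monotonicity of $\ln$ and of $\operatorname{tr}\exp$, yields

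$$\mathbb E\operatorname{tr}(I-e^{-z\sigma_n})\ge\sum_{i\le d}\Big[1-\prod_{j=1}^n\big(1-(1-e^{-zw_j})\lambda_i\big)\Big].$$

When $d$ increases to the rank of $\rho$, the right-hand side tends to the value of the left-hand side for the orthogonal measure. It remains to integrate, using the representation

$$S(\sigma_n)=\int_0^\infty\Big[\operatorname{tr}(I-e^{-z\sigma_n})-(1-e^{-z})\Big]\frac{dz}{z^2},$$

whose integrand is non-negative. □

The negative results use the following family. Its Gram matrix is a standard source of lower bounds for column subset selection [18].

**Example 1.** Let $0<\varepsilon<1$ and $N\ge2$. Let $\mu$ be uniform on $N$ unit vectors whose pairwise inner products all equal $1-\varepsilon$. The eigenvalues of $\rho$ are $1-\varepsilon+\varepsilon/N$, once, and $\varepsilon/N$, with multiplicity $N-1$.

The Gram determinant of $k$ of the vectors is $\varepsilon^{k-1}(\varepsilon+k(1-\varepsilon))$. Hence the squared distance from one of the vectors to the span of $k\ge1$ others is

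$$\varepsilon\left(1+\frac{1-\varepsilon}{\varepsilon+k(1-\varepsilon)}\right).$$

A fresh draw differs from the first $t$ draws with probability $(1-1/N)^t$. Therefore

$$u_t\ge\left(1-\frac1N\right)^t\varepsilon\left(1+\frac{1-\varepsilon}{\varepsilon+t(1-\varepsilon)}\right).\tag{8}$$

**Proof of Theorem 2.**

(i) We first show that, for every $k\ge1$,

$$\sum_t\frac{u_t}{\max(k,t)}\le\sum_t\frac{m_t}{\max(k,t)}.\tag{9}$$

If $S(\rho)=\infty$, the right-hand side is infinite by (2). Otherwise, the equality case of Lemma 3 and (2) show that it equals $S(\rho)-s_k^\circ$. Then (9) follows from (6) and Lemma 4.

Now put $b_0=0$ and $b_t=t(t+1)(\omega_t-\omega_{t+1})$. Then

$$\omega_t=\sum_{j\ge t}\frac{b_j}{j(j+1)}=\sum_{k\ge1}\frac{b_k-b_{k-1}}{\max(k,t)} .$$

The claim is thus a non-negative combination of the inequalities (9).

(ii) Take $\varepsilon=1/2$ in Example 1. Then

$$2u_t\ge\left(1-\frac1N\right)^t\left(1+\frac1{t+1}\right),\qquad2m_t\le2^{-t}+\left(1-\frac1{2N}\right)^t .$$

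Both $u_t$ and $m_t$ decay exponentially in $t$, so all the series converge. By the mean value theorem,

$$2\sum_t\omega_t(u_t-m_t)\ge\sum_t\omega_t\frac{(1-1/N)^t}{t+1}-\sum_t\omega_t2^{-t}-\frac1{2N}\sum_tt\omega_t\left(1-\frac1{2N}\right)^{t-1}.$$

The last term is a weighted average of the sequence $t\omega_t$, with geometric weights, and tends to $0$ as $N\to\infty$. The first two terms tend to

$$\sum_t\omega_t\left(\frac1{t+1}-2^{-t}\right).$$

This is positive, since the bracket vanishes at $t=1$ and is positive for $t\ge2$. Any large $N$ will therefore do. □

**Proof of Corollary 1.** By the binomial series, or by (2) if $\alpha=1$, the right-hand side equals $\sum_t\omega_tm_t$. The weights are positive and of order $t^{-\alpha}$, and $t(t+1)(\omega_t-\omega_{t+1})=\alpha t\omega_t$. The ratio of consecutive terms of $t\omega_t$ is $(t+1-\alpha)/t$. Hence Theorem 2(i) applies when $\alpha\le1$, and Theorem 2(ii) applies when $\alpha>1$. □

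For Theorem 3, we follow each eigenvector separately. Put $q_r(i)=\mathbb E\|Q_re_i\|^2$, so that $u_r=\sum_i\lambda_iq_r(i)$ and $q_1(i)=1-\lambda_i$.

**Lemma 5.** *Let $\kappa\ge0$ and $\phi_i\ge0$, with $\sum_i\lambda_i\phi_i<\infty$. Then, for every $r\ge0$,*

$$\sum_i\lambda_i\phi_i\,q_{r+1}(i)\le\sum_i\lambda_i\left(\phi_i-2\sqrt{\kappa\lambda_i\phi_i}+\kappa\right)q_r(i).$$

**Proof of Lemma 5.** Let $Y=Q_rX_{r+1}$. With the convention $0/0=0$,

$$q_r(i)-q_{r+1}(i)=\mathbb E\frac{|\langle e_i,Y\rangle|^2}{\|Y\|^2}.$$

Put $v_i=\mathbb E\big[\|Y\|^2|\langle X_{r+1},e_i\rangle|^2\big]$, so that $\sum_iv_i\le u_r$. By independence and the Cauchy–Schwarz inequality,

$$\lambda_iq_r(i)=\mathbb E\big[\langle e_i,Y\rangle\langle X_{r+1},e_i\rangle\big]\le\sqrt{(q_r(i)-q_{r+1}(i))\,v_i}\,.$$

Hence

$$\lambda_i\phi_i\big(q_r(i)-q_{r+1}(i)\big)+\kappa v_i\ge2\sqrt{\kappa\lambda_i\phi_i}\;\lambda_iq_r(i).$$

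Sum over $i$, and use $\sum_iv_i\le\sum_i\lambda_iq_r(i)$. □

**Proof of Theorem 3.** Assume that $S(\rho)<\infty$. Put $x=e^{-h}$ and $\beta=x/(1-x)$. The hypothesis reads $t\beta\le1/h$, and it implies

$$(t-1)\beta\le\frac1h-\frac1{e^h-1}\le\frac12,\qquad(t-2)\beta\le\frac1h-\frac2{e^h-1}\le\frac14.\tag{10}$$

The bound $1/2$ is equivalent to $\coth(h/2)\ge2/h$. The bound $1/4$ is equivalent to $(4-h)(e^h-1)\le8h$. For $h\le5/2$, the power series shows that the left-hand side is at most $4h+h^2+h^3/6\le8h$. For $h\ge5/2$, it is at most $e^3-4+h\le8h$.

For $0\le n\le t-1$, define

$$g_n(\ell)=\begin{cases}1-n\beta\ell,&\ell\le0,\\ \max\{1-n\beta\ell,\ e^{-\ell/2}\},&\ell>0.\end{cases}$$

*Step 1.* We claim that, for $0\le n\le t-2$ and $p=\sqrt{g_n(\ell)}$,

$$2e^{\ell/2}p-p^2\ge1+\ell.\tag{11}$$

Write $\tau=n\beta$. By (10), $\tau\le1/4$.

Suppose first that $\ell=-y\le0$. Then (11) reads $e^{-y/2}\sqrt{1+\tau y}\ge1-(1-\tau)y/2$, and we may assume that the right-hand side is positive. Since $\tau^2/2\le(1-\tau)^2/4$,

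$$-y+\ln(1+\tau y)\ge-(1-\tau)y-\frac{\tau^2y^2}2\ge2\ln\left(1-\frac{(1-\tau)y}2\right),$$

as required.

For $\ell>0$ we have $p\le1$, and the left-hand side of (11) increases with $p$ on $[0,1]$.

If $0<\ell\le3$, use $p^2\ge1-\ell/4$. It suffices to show that

$$e^\ell\left(1-\frac\ell4\right)-\left(1+\frac{3\ell}8\right)^2=\frac7{64}\ell^2+\frac1{24}\ell^3-\sum_{k\ge5}\frac{k-4}{4\,k!}\ell^k$$

is non-negative. After division by $\ell^4$ this expression is decreasing. At $\ell=3$ it is positive, because $e^3/4>5>289/64$.

If $\ell\ge3$, use $p^2\ge e^{-\ell/2}$. It suffices to show that $2e^{\ell/4}-e^{-\ell/2}\ge1+\ell$. At $\ell=3$, the left-hand side exceeds $4.233-0.224>4$. Its derivative on $[3,\infty)$ exceeds $e^{3/4}/2>1$. This proves (11).

*Step 2.* Put $\ell_i=\ln(\lambda_i/x)\le h$. For $0\le n\le t-2$, apply Lemma 5 with

$$r=t-1-n,\qquad\kappa=x(1-x)^n,\qquad\phi_i=(1-x)^ng_n(\ell_i).$$

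The summability condition holds because $S(\rho)<\infty$. With $p^2=g_n(\ell_i)$, inequality (11) gives

$$\frac{\phi_i-2\sqrt{\kappa\lambda_i\phi_i}+\kappa}{(1-x)^{n+1}}=p^2+\beta\big(p^2-2e^{\ell_i/2}p+1\big)\le p^2-\beta\ell_i\le g_{n+1}(\ell_i).$$

Since $g_0=1$ and $q_1(i)=1-\lambda_i$, chaining these inequalities yields

$$u_t\le(1-x)^{t-1}\sum_i\lambda_i(1-\lambda_i)\,g_{t-1}(\ell_i).\tag{12}$$

*Step 3.* We claim that, for $\lambda=xe^\ell\le1$,

$$\frac{1-\lambda}{1-x}\,g_{t-1}(\ell)\le1-t\beta\ell.\tag{13}$$

If $\ell>0$ and $g_{t-1}(\ell)=e^{-\ell/2}$, then convexity of $\sinh$ on $[0,\infty)$ shows that the left-hand side is

$$\frac{\sinh((h-\ell)/2)}{\sinh(h/2)}\le1-\frac\ell h\le1-t\beta\ell .$$

Otherwise $g_{t-1}(\ell)=1-(t-1)\beta\ell$. As $(1-\lambda)/(1-x)=1-\beta(e^\ell-1)$, inequality (13) is then equivalent to

$$(e^\ell-1)\,g_{t-1}(\ell)\ge\ell .$$

For $\ell>0$, this follows from $g_{t-1}(\ell)\ge e^{-\ell/2}$ and $2\sinh(\ell/2)\ge\ell$. For $\ell=-y<0$, it follows from (10), since

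$$g_{t-1}(\ell)\le1+\frac y2\le\frac y{1-e^{-y}} .$$

Finally, substitute (13) into (12), and note that $\sum_i\lambda_i\ell_i=h-S(\rho)$. □

**Proof of Corollary 2.**

(i) Take $h=\ln N$ in Theorem 3. The uniform measure on $N$ orthonormal vectors attains the bound.

(ii) Taking $h=h_t$ in Theorem 3 gives $u_t\le S(\rho)/c_t$. The proof of [3, Theorem 3] shows that $H_{2t-1}(1-p)^t<\ln(1/p)$ for $0<p<1$. At $p=e^{-h_t}$, this says that $c_t>H_{2t-1}$. For the uniform measure on $N=\lceil e^{h_t}\rceil$ orthonormal vectors,

$$\frac{S(\rho)}{u_t}=\frac{\ln N}{(1-1/N)^t}\le\frac{h_t+e^{-h_t}}{(1-e^{-h_t})^t}\le c_t\left(1+\frac1{th_t^2}\right).$$

The expansion of $c_t$ stated in Section 2 follows from $c_t=h_t(1+1/(th_t))^t$ and $h_t=\ln t+\ln\ln t+o(1)$. □

The last lemma is the argument of [8], with its coefficient optimized. It also proves (3).

**Lemma 6.** *For $t\ge1$, we have $q_t(i)\le(1-\lambda_i)/(1+(t-1)\lambda_i)$. In particular,*

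$$u_t\le\left(1+\frac1t\right)(1-\lambda_1).$$

**Proof of Lemma 6.** The vector $Z=\sum_{j\le t}\langle X_j,e_i\rangle X_j$ lies in the span of the sample. Put $b=1+(t-1)\lambda_i$. Then $\mathbb EZ=t\lambda_ie_i$ and $\mathbb E\|Z\|^2=t\lambda_ib$. Hence

$$q_t(i)\le\mathbb E\|e_i-Z/b\|^2=1-\frac{t\lambda_i}b=\frac{1-\lambda_i}b .$$

It follows that $\lambda_1q_t(1)\le(1-\lambda_1)/t$. The other eigenvectors contribute at most $1-\lambda_1$ to $u_t$. □

**Proof of Theorem 4.** Write $\eta(h)=h/\ln(1/h)$.

Let $S(\rho)\le h<1/e$, and put $\delta=1-\lambda_1$. Since $S(\rho)\ge\ln(1/\lambda_1)$, we have $\delta\le h$. All eigenvalues after the first are at most $\delta$, so $\delta\ln(1/\delta)\le h$. Hence $\delta\le(1+o(1))\eta(h)$, uniformly in $\mu$. Lemma 6 now gives the upper bound for $\mathcal M_t(h)$.

For orthogonal measures, $u_t=m_t\le\delta+\delta^t$. As $t\ge2$, this gives the upper bound for $\mathcal M_t^\circ(h)$. It is matched by two orthogonal atoms of entropy $h$, the lighter of which has mass $(1+o(1))\eta(h)$.

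For the remaining lower bound, fix $N$ in Example 1. The entropy is continuous in $\varepsilon$, and

$$S(\rho)\sim\left(1-\frac1N\right)\varepsilon\ln\frac1\varepsilon,\qquad\varepsilon\to0 .$$

For small $h$, we can therefore choose $\varepsilon\sim\eta(h)/(1-1/N)$ with $S(\rho)=h$. By (8),

$$\liminf_{h\to0^+}\frac{\mathcal M_t(h)}{\eta(h)}\ge\left(1-\frac1N\right)^{t-1}\left(1+\frac1t\right).$$

Letting $N\to\infty$ completes the proof. □
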